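\documentclass[12pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bbR}{\mathbb R}
\newcommand{\bbQ}{\mathbb Q}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cO}{\mathcal O}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\ii}{\mathrm i}

\title{Reconstructing the state space and the cost function of a generic state-independent mean-field game from one time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study an inverse problem for an infinite-horizon mean-field game with quadratic Hamiltonian and state-independent running cost $F(m)$. The only datum is the average cost of the players along one equilibrium that relaxes to the uniform distribution, recorded on an arbitrarily short time interval. We prove that this scalar function determines the state space up to isometry, together with the running cost, the discount rate and the initial distribution. The state space is a smooth bounded domain or a compact Riemannian manifold of unknown dimension. Uniqueness holds within the class of games for which $F$ is analytic, $F'(1)>0$, $(mF)''(1)>0$, an explicit non-resonance condition holds, and the equilibrium excites every mode. We show that the last two conditions hold for generic domains and generic initial distributions near the uniform one. The proof rests on a rigidity theorem for high-frequency triple products of Laplace eigenfunctions.
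\end{abstract}

\section{Introduction}
\label{SEC:Intro}

We ask how much of a mean-field game (MFG) can be learned by watching one aggregate quantity while the game is played once. Let $\Omega$ be a compact connected smooth Riemannian manifold of dimension $d\ge1$ with smooth, possibly empty, boundary. The main example is the closure of a smooth bounded domain in $\bbR^d$. We write $dx$ for the volume measure normalized to have total mass $1$, and densities are taken with respect to $dx$. The model is the MFG system~\cite{LaLi}
\begin{equation}\label{EQ:MFG}
\left\{\begin{array}{ll}
-\partial_t u+ru-\Delta u+\frac12|\nabla u|^2=F(m), & \text{in }\Omega\times(0,\infty),\\
\partial_t m-\Delta m-\nabla\cdot(m\nabla u)=0, & \text{in }\Omega\times(0,\infty),\\
\partial_\nu u=\partial_\nu m=0, & \text{on }\partial\Omega\times(0,\infty),\\
m(\cdot,0)=m_0, & \text{in }\Omega,
\end{array}\right.
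\end{equation}
for the value function $u$ and the population density $m$. Here $F$ is the running cost and $r\ge0$ is the discount rate. We call $(\Omega,F,r)$ a \emph{game}. We fix $\alpha\in(0,1)$ and take $m_0$ in the set
\[
\cP:=\Big\{m_0\in C^{2+\alpha}(\Omega):\ m_0>0,\ \partial_\nu m_0=0,\ \int_\Omega m_0\,dx=1\Big\}.
\]
The datum is the cost averaged over the players,
\begin{equation}\label{EQ:Data}
W(t):=\int_\Omega u(x,t)\,m(x,t)\,dx ,
\end{equation}
for one solution and for $t$ in some interval. None of $\Omega$, $F$, $r$ and $m_0$ is known.

Our starting point is the work of Ren, Soedjak, Wang and Zhai~\cite{RSWZ}. For a finite horizon and a known domain, they showed that an entire function $F$ with $F'(1)>0$ is determined by the two numbers $W(0)$ and $\int_\Omega u(x,0)\,dx$, given for all probability densities $m_0$ near $1$. In their setting neither the cost nor the measured numbers refer to any particular point of $\Omega$. Both therefore make sense to an observer who does not know what the states of the players are, as happens when only aggregate statistics of a population are available. Moreover, their proof detects the Taylor coefficients of $F$ through integrals of products of Neumann eigenfunctions, and these integrals carry geometric information. We show that, generically, the time series~\eqref{EQ:Data} determines the whole model, including $\Omega$.

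Most uniqueness results for inverse MFG problems use infinitely many controlled experiments on a known state space; see~\cite{LiLoZh,LiMoZh,LiZh,ReSoWa} and the survey~\cite{Ren}. Carleman estimates need only a few solutions, but they use spatially resolved data~\cite{ImYa,KlLiLi}. So do the numerical reconstructions of metrics and obstacles in~\cite{DiLiOsYi,ReSoTo}. Identification from aggregate trajectories is studied in~\cite{LaLa} for linear-quadratic-Gaussian games. For other equations, Tzou~\cite{Tzou} recovers a manifold from active measurements of nonlinear waves at one point. Feizmohammadi and Krupchyk~\cite{FeKr} recover a manifold and generic initial data from one solution of the heat equation, observed on an open set that satisfies geometric conditions.

We work with the following costs and solutions.

\begin{definition}\label{DEF:Admissible}
For a real-analytic $F:(0,\infty)\to\bbR$, put $G(m):=mF(m)$ and
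\[
F_n:=F^{(n)}(1),\qquad G_n:=G^{(n)}(1)=F_n+nF_{n-1},\qquad \kappa:=F_1 .
\]
We call $F$ \emph{admissible}, and write $F\in\cA$, if $\kappa>0$ and $G_2>0$.
\end{definition}

The class $\cA$ contains $\log m$ and all powers $m^\theta$ with $\theta>0$.

\begin{definition}\label{DEF:Relaxing}
A \emph{relaxing equilibrium} is a solution of~\eqref{EQ:MFG} with $m>0$, of class $C^{2+\alpha,1+\alpha/2}(\Omega\times[0,T])$ for every $T$, such that $m\to1$ and $\nabla u\to0$ uniformly as $t\to\infty$. If $r>0$ we also require $u$ to be bounded.
\end{definition}

When $r=0$, a constant may be added to $u$, and uniqueness of equilibria is understood up to this constant. Convergence to a stationary state is the usual behavior of monotone games~\cite{CLLP,CiPo}. We will use the following version of the forward theory.

\begin{theorem}\label{THM:Forward}
Let $F\in\cA$ and $r\ge0$.\\[1ex]
(a) There is a connected open set $\cO\subset\cP$ containing $1$ and a family of relaxing equilibria, one for each $m_0\in\cO$, that depends real-analytically on $m_0$ and has $m\equiv1$ for $m_0=1$. (Analyticity refers to the weighted H\"older space of Section~\ref{SEC:First}.)\\[1ex]
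(b) If $F'>0$ on $(0,\infty)$, each $m_0\in\cP$ has at most one relaxing equilibrium, and $\cO$ can be taken to be the set of all $m_0$ that have one. If moreover $F$ is bounded and $r=0$, this set is all of $\cP$.
\end{theorem}

Section~\ref{SEC:Uniqueness} states the uniqueness theorem, the genericity of its hypotheses, and the geometric result on which it depends. Section~\ref{SEC:Proof} proves the uniqueness theorem and Section~\ref{SEC:Rigidity} proves the geometric result. Section~\ref{SEC:Generic} proves Theorem~\ref{THM:Forward} and the genericity statement. Section~\ref{SEC:Conclusion} lists questions that remain open.

\section{Uniqueness of reconstruction}
\label{SEC:Uniqueness}

Let $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$ be the Neumann eigenvalues of $-\Delta$, with real eigenfunctions $\phi_0=1,\phi_1,\phi_2,\dots$ orthonormal in $L^2(\Omega,dx)$. For $k\ge1$ set
\begin{equation}\label{EQ:Rates}
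\mu_k:=-\frac r2+\sqrt{\frac{r^2}4+\lambda_k(\lambda_k+r+\kappa)},\qquad
p_k:=\frac{\mu_k-\lambda_k}{\lambda_k}=\frac{\kappa}{\lambda_k+\mu_k+r}.
\end{equation}
The $\mu_k$ are the decay rates of the linearized game. Note that
\begin{equation}\label{EQ:Close}
0<\mu_k-\lambda_k=\lambda_kp_k<\frac\kappa2,\qquad \lambda_kp_k(p_k+2)=\kappa-rp_k .
\end{equation}

\begin{definition}\label{DEF:Generic}
A game with $F\in\cA$ is \emph{non-resonant} if $\mu_1,\mu_2,\dots$ are linearly independent over $\bbQ$ and $G_3\ne G_2p_k$ for all $k\ge1$.

For a relaxing equilibrium of such a game, $\int_\Omega m(x,t)\phi_k(x)\,dx$ has an asymptotic expansion in decaying exponentials as $t\to\infty$ (Proposition~\ref{PROP:Expansion}). Let $a_k$ be the coefficient of $e^{-\mu_kt}$ in this expansion. The equilibrium is \emph{fully excited} if $a_k\ne0$ for all $k\ge1$.
\end{definition}

Non-resonance forces the Neumann spectrum to be simple. Here is the main result.

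\begin{theorem}\label{THM:Uniqueness}
Let $(\Omega,F,r)$ and $(\wt\Omega,\wt F,\wt r)$ be non-resonant games with $F,\wt F\in\cA$. Let $(u,m)$ and $(\wt u,\wt m)$ be fully excited relaxing equilibria of these games, with average costs $W$ and $\wt W$. If $W=\wt W$ on a nonempty open subinterval of $(0,\infty)$, then
\[
r=\wt r,\qquad F=\wt F\ \text{ on }(0,\infty),
\]
and there is an isometry $h:\Omega\to\wt\Omega$ such that
\[
m(x,t)=\wt m(h(x),t),\qquad u(x,t)=\wt u(h(x),t)\qquad\text{for all }x\in\Omega,\ t\ge0 .
\]
\end{theorem}

For Euclidean domains, $h$ is a rigid motion. The hypotheses are generic in the following sense.

\begin{theorem}\label{THM:Generic}
Let $F\in\cA$ and $r\ge0$.\\[1ex]
(a) If $\Omega$ has simple Neumann spectrum, then all but countably many dilates of $\Omega$ give non-resonant games.\\[1ex]
(b) If $(\Omega,F,r)$ is non-resonant, each $a_k$ is a real-analytic function on the set $\cO$ of Theorem~\ref{THM:Forward}, and it does not vanish identically. Hence the equilibrium is fully excited for all $m_0$ in a dense $G_\delta$ subset of $\cO$.
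\end{theorem}

The Neumann spectrum is simple for a generic smooth Euclidean domain~\cite[Chapter~6]{Henry}, and the spectrum is simple for a generic metric on a closed manifold of dimension at least two~\cite{Uhl}. Non-resonance consists of countably many open conditions on the domain or the metric. By part (a), it is therefore generic in both settings, for each fixed $F\in\cA$ and $r\ge0$.

We make three comments on Theorem~\ref{THM:Uniqueness}. First, the measurement is passive. The initial distribution is neither chosen nor observed, and it need not be close to $1$. The dimension, topology and size of the state space are all unknown.

Second, the excitation hypothesis cannot simply be dropped. An equilibrium on $[0,L]$ extends by even reflection to an equilibrium on $[0,2L]$ with the same $W$, and both games are non-resonant for all but countably many $L$. Conditions of this kind are familiar from passive problems for linear equations~\cite{FeKr,Pierce}.

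Third, the decay rates alone would not suffice. They depend on $\Omega$ only through its spectrum, which does not determine $\Omega$~\cite{GWW}, even for closed manifolds with simple spectrum~\cite{Zel}. The missing information comes from the nonlinearity, through the triple products
\[
\gamma_{ijk}:=\int_\Omega\phi_i\phi_j\phi_k\,dx .
\]

The idea that the spectrum and the mode couplings together determine the geometry appears in work of Kempf~\cite{Kempf}, and Chen and Wang~\cite{ChWa} carry it out for Euclidean domains; see also~\cite{ABE}. In those works the couplings are given. Our data contain $\gamma_{ijk}$ only after multiplication by unknown amplitudes and by a factor $K_{ijk}$. This factor depends on the unknown $F$ and $r$, has small denominators, and can vanish. Even the $\lambda_k$ are at first known only up to a bounded error. We will see that $K_{ijk}$ has a nonzero limit when $i$ is fixed, $j\to\infty$, and $k$ lies in the window
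\begin{equation}\label{EQ:Window}
I_j:=\big\{k\ge1:\ \lambda_j^{1/4}\le|\lambda_j-\lambda_k|\le\lambda_j^{7/8}\big\}.
\end{equation}
The next theorem says that this asymptotic information is enough.

\begin{theorem}\label{THM:Rigidity}
Let $\Omega$ and $\wt\Omega$ have simple Neumann spectra with $\sup_k|\lambda_k-\wt\lambda_k|<\infty$. Suppose that for every $i\ge1$ there is a real number $\sigma_i\ne0$ such that
\begin{equation}\label{EQ:Asymptotic}
\wt\gamma_{ijk}=(\sigma_i+o(1))\,\gamma_{ijk}\qquad\text{as }j\to\infty,\text{ uniformly for }k\in I_j .
\end{equation}
Then there are an isometry $h:\Omega\to\wt\Omega$ and a sign $c\in\{1,-1\}$ with $\wt\phi_i\circ h=c\,\sigma_i\phi_i$ for all $i\ge1$. In particular $|\sigma_i|=1$. If all the $\sigma_i$ equal $1$, then $c=1$.
\end{theorem}

\section{Proof of Theorem~\ref{THM:Uniqueness}}
\label{SEC:Proof}

In~\cite{RSWZ} the data are differentiated with respect to small parameters placed in $m_0$. We have no such parameters. Their role is taken by the quantities $a_ke^{-\mu_kt}$, which become small as $t\to\infty$. Non-resonance allows us to tell their monomials apart.

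In Sections~\ref{SEC:First} and~\ref{SEC:Expansion} we consider a single game and assume $F(1)=0$. This amounts to subtracting $F(1)/r$ from $u$ if $r>0$, and $-F(1)t$ if $r=0$.

\subsection{First-order linearization}
\label{SEC:First}

Let $\bar u(t):=\int_\Omega u\,dx$ and $X=(\rho,v):=(m-1,u-\bar u)$. Both components of $X$ have mean zero, and~\eqref{EQ:MFG} gives
\begin{equation}\label{EQ:X}
\partial_tX=AX+N(X),
\end{equation}
where
\[
AX:=\begin{pmatrix}\Delta\rho+\Delta v\\ rv-\Delta v-\kappa\rho\end{pmatrix},\qquad
N(X):=\begin{pmatrix}\nabla\cdot(\rho\nabla v)\\ \big[\frac12|\nabla v|^2-F(1+\rho)+\kappa\rho\big]_0\end{pmatrix}
\]
and $[f]_0:=f-\int_\Omega f\,dx$. Conversely, an exponentially decaying solution of~\eqref{EQ:X} with $\rho>-1$ gives a relaxing equilibrium, with
\begin{equation}\label{EQ:Mean}
\bar u(t)=\int_t^\infty e^{-r(s-t)}\int_\Omega\Big(F(m)-\frac12|\nabla v|^2\Big)\,dx\,ds .
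\end{equation}
This is the only choice of $\bar u$, apart from the additive constant when $r=0$.

The operator $A$, with Neumann conditions, has the eigenvectors
\[
e_k^-:=(1,\ p_k)\,\phi_k,\qquad e_k^+:=\Big(-\frac{\lambda_k}{\lambda_k+\mu_k+r},\ 1\Big)\phi_k\qquad(k\ge1),
\]
with eigenvalues $-\mu_k$ and $\mu_k+r$. The $2\times2$ matrices formed by their coefficients are uniformly bounded and have determinant at least $1$. Hence the $e_k^\pm$ form a Riesz basis of the mean-zero pairs in $L^2\times L^2$. Let $\Pi^\pm$ be the associated projections onto the closed spans of the $e_k^\pm$.

We also use the Hopf--Cole variables $w:=e^{-u/2}$ and $\widehat w:=me^{u/2}$, as in~\cite{CLLP}. They satisfy Neumann conditions and the semilinear system
\begin{equation}\label{EQ:HopfCole}
\partial_tw=-\Delta w+Qw,\qquad \partial_t\widehat w=\Delta\widehat w-Q\widehat w,\qquad Q:=\tfrac12F(w\widehat w)+r\log w .
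\end{equation}

For $\omega\ge0$, let $\cX_\omega$ be the space of mean-zero pairs $X$ with $\partial_\nu X=0$ for which $e^{\omega t}X$ has finite norm in $C^{2+\alpha,1+\alpha/2}(\Omega\times[0,\infty))$. Define $\cY_\omega$ in the same way with $C^{\alpha,\alpha/2}$ and no boundary condition. Let $\cH$ consist of the mean-zero functions in $C^{2+\alpha}(\Omega)$ with zero normal derivative.

\begin{lemma}\label{LEM:Linear}
Let $0\le\omega<\mu_1$.\\[1ex]
(a) The map $\cL X:=(\partial_tX-AX,\ \rho(\cdot,0))$ is an isomorphism from $\cX_\omega$ onto $\cY_\omega\times\cH$.\\[1ex]
(b) For small $\rho_0\in\cH$, equation~\eqref{EQ:X} has a unique small solution in $\cX_\omega$ with $\rho(\cdot,0)=\rho_0$, and it depends analytically on $\rho_0$.\\[1ex]
(c) Every relaxing equilibrium is smooth for $t>0$ and has $X\in\cX_\omega$. All derivatives of $X$ are bounded for $t\ge1$.
\end{lemma}

\begin{proof}
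(a) Expanding in the Riesz basis, we see that the solutions of $\partial_tX-AX=H$ that are bounded in $L^2$ are
\[
X(t)=e^{tA}y+\int_0^te^{(t-s)A}\Pi^-H(s)\,ds-\int_t^\infty e^{(t-s)A}\Pi^+H(s)\,ds,\qquad y\in\operatorname{Ran}\Pi^- .
\]
The first component of $e_k^-$ is $\phi_k$, so prescribing $\rho(\cdot,0)=\rho_0$ fixes exactly one $y$. This gives $\|X(t)\|_{L^2}\le Ce^{-\omega t}(\|H\|_{\cY_\omega}+\|\rho_0\|_\cH)$. Now $v$ solves a backward heat equation and $\rho+v/2$ solves a forward heat equation with initial value $\rho_0+v(\cdot,0)/2$. The two equations are coupled only through terms of order zero. Applying the $L^p$--$L^q$ and Schauder estimates to them in turn, on time intervals of fixed length, upgrades the $L^2$ bound to a bound in $\cX_\omega$.

(b) The map $N:\cX_\omega\to\cY_\omega$ is analytic on the open set where $\inf(1+\rho)>0$, and it vanishes to second order at $0$. The analytic implicit function theorem applies.

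(c) On time intervals of length $2$, the functions $w$ and $\widehat w$ are bounded above and below by positive constants independent of the interval. (If $r=0$, we first add to $u$ a constant that depends on the interval.) Parabolic regularity for~\eqref{EQ:HopfCole} gives smoothness and the bounds on derivatives. By interpolation, $X(\cdot,T+\cdot)\to0$ in $\cX_0$ as $T\to\infty$. By uniqueness in (b) for $\omega=0$, this translate coincides for large $T$ with the small solution in $\cX_\omega$.
\end{proof}

The next lemma is proved by the parameter trick~\cite{Ang}, with a change of time that fixes both ends of an interval.

\begin{lemma}\label{LEM:Analytic}
For a relaxing equilibrium, $u$ and $m$ are real-analytic functions of $t\in(0,\infty)$ with values in $C(\Omega)$. In particular $W$ is real-analytic on $(0,\infty)$.
\end{lemma}

\begin{proof}
Let $0<t_-<t_0<t_+$ and $\chi(t):=(t-t_-)(t_+-t)$. For small $\theta$, the pair $(w_\theta,\widehat w_\theta)(t):=(w,\widehat w)(t+\theta\chi(t))$ solves~\eqref{EQ:HopfCole} on $[t_-,t_+]$ with both right-hand sides multiplied by $1+\theta\chi'(t)$. Its data $\widehat w_\theta(t_-)$ and $w_\theta(t_+)$ do not depend on $\theta$. This boundary value problem is an analytic equation for $\theta$ and $(w_\theta,\widehat w_\theta)\in C^{2+\alpha,1+\alpha/2}$.

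At $\theta=0$, its linearization consists of a backward and a forward heat operator with zero data, plus terms of order zero. It is thus Fredholm of index zero. By the maximum principle, an element $Y$ of its kernel satisfies $\|Y\|_\infty\le C(t_+-t_-)\|Y\|_\infty$. So the linearization is invertible if the interval is short. The pair $(w_\theta,\widehat w_\theta)$ is continuous in $\theta$ by smoothness, and hence analytic by the implicit function theorem. Evaluating at $t_0$, where $\chi>0$, proves the lemma.
\end{proof}

\subsection{Expansion for large time}
\label{SEC:Expansion}

From now on the game is non-resonant. We construct an expansion of the type introduced by Foias and Saut for the Navier--Stokes equations~\cite{FoSa}. Let $\beta=(\beta_1,\beta_2,\dots)$ denote a finitely supported multi-index. For each $s$, only finitely many $\beta$ have $\beta\cdot\mu<s$. Define formal power series in $z=(z_1,z_2,\dots)$,
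\[
\Psi(z)=\sum_{|\beta|\ge1}X_\beta z^\beta,\qquad N(\Psi(z))=\sum_{|\beta|\ge2}N_\beta z^\beta,
\]
by taking $\sum_kz_ke_k^-$ as the linear part of $\Psi$ and solving
\begin{equation}\label{EQ:Recursion}
(-\beta\cdot\mu-A)X_\beta=N_\beta,\qquad \partial_\nu X_\beta=0,\qquad|\beta|\ge2 .
\end{equation}
Here $F$ is replaced by its Taylor series at $1$. The term $N_\beta$ involves only those $X_{\beta'}$ with $\beta'\le\beta$ and $\beta'\ne\beta$. By non-resonance, $-\beta\cdot\mu$ is not an eigenvalue of $A$. Hence~\eqref{EQ:Recursion} has a unique mean-zero solution, which is smooth by elliptic regularity.

\begin{proposition}\label{PROP:Expansion}
For every relaxing equilibrium there is a unique real sequence $a=(a_k)_{k\ge1}$ such that, for all $s,\eps>0$ and all $n$,
\begin{equation}\label{EQ:Expansion}
\Big\|X(t)-\sum_{0<\beta\cdot\mu<s}a^\beta e^{-(\beta\cdot\mu)t}X_\beta\Big\|_{C^n(\Omega)}=O\big(e^{-(s-\eps)t}\big)\qquad\text{as }t\to\infty.
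\end{equation}
Two relaxing equilibria of the same game with the same sequence $a$ have the same $X$.
\end{proposition}

\begin{proof}
The exponents $\beta\cdot\mu$ are distinct, so $a$ is unique. All $C^n$ norms of $X(t)$ are bounded, so by interpolation it suffices to prove~\eqref{EQ:Expansion} in $L^2$. Fix $\omega\in(0,\mu_1)$. Lemma~\ref{LEM:Linear} gives the case $s=\omega$, and we show how to pass from $s$ to $s+\omega$.

Suppose that the $a_k$ with $\mu_k<s$ have been found, and let $S$ be the sum in~\eqref{EQ:Expansion}. For large $t$,
\[
\|N(X)-N(S)\|_{L^2}\le C\big(\|X\|_{C^2}+\|S\|_{C^2}\big)\|X-S\|_{C^2}=O\big(e^{-(s+\omega-\eps)t}\big).
\]
If $|\beta|\ge2$ and $\beta\cdot\mu<s+\omega$, then $a^\beta N_\beta$ involves only terms already present in $S$. Expanding $N(S)$ and using~\eqref{EQ:Recursion}, we find that
\[
Y:=X-\sum_{|\beta|\ge2,\ \beta\cdot\mu<s+\omega}a^\beta e^{-(\beta\cdot\mu)t}X_\beta
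\]
satisfies $\partial_tY=AY+O(e^{-s't})$ in $L^2$ for every $s'<s+\omega$. Take $s'$ so close to $s+\omega$ that no $\mu_k$ lies in $[s',s+\omega)$.

Integrate the components along the $e_k^+$ from $t=\infty$, and those along the $e_k^-$ with $\mu_k>s'$ from $t=1$. Their sum is $O(e^{-s't})$ in $L^2$. Each of the finitely many remaining components solves $y_k'=-\mu_ky_k+O(e^{-s't})$ with $\mu_k<s'$. Therefore
\begin{equation}\label{EQ:Amplitude}
y_k(t)=a_ke^{-\mu_kt}+O(e^{-s't}),\qquad a_k:=\lim_{t\to\infty}e^{\mu_kt}y_k(t).
\end{equation}
For $\mu_k<s$ this agrees with the earlier $a_k$, by the induction hypothesis. This proves~\eqref{EQ:Expansion}.

Now take two equilibria with the same $a$, normalized by~\eqref{EQ:Mean}. The difference of their Hopf--Cole variables decays faster than any exponential. The linearization of~\eqref{EQ:HopfCole} at $(1,1)$ is conjugate to $A$ by the map $(\rho,v)\mapsto(-v/2,\rho+v/2)$. After this change of variables, the difference $Y$ solves
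\[
\partial_tY=AY+B(t)Y,\qquad\|B(t)\|_{L^2\to L^2}\le Ce^{-\omega t}.
\]
Here $A$ also acts on constant pairs, where its eigenvalues are $0$ and $r$. For $s\ge1$, let $\Pi_s$ be the spectral projection onto the closed span of the $e_k^-$ with $\mu_k>s$. For $t\ge0$,
\[
\|e^{tA}\Pi_s\|\le Ce^{-st},\qquad\|e^{-tA}(1-\Pi_s)\|\le Ce^{st},
\]
with $C$ independent of $s$. Integrate $\Pi_sY$ from $t_0$ and $(1-\Pi_s)Y$ from $\infty$. The finite quantity $M:=\sup_{t\ge t_0}e^{s(t-t_0)}\|Y(t)\|$ then satisfies
\[
M\le C\|\Pi_sY(t_0)\|+CM\int_{t_0}^\infty\|B(t)\|\,dt .
\]
For all $t_0$ beyond a threshold independent of $s$, we get $\|Y(t_0)\|\le2C\|\Pi_sY(t_0)\|$. Letting $s\to\infty$ gives $Y(t_0)=0$. By Lemma~\ref{LEM:Analytic} and continuity, $Y=0$ for all $t\ge0$.
\end{proof}

\subsection{Second-order linearization}

We now drop the normalization $F(1)=0$. Integration by parts in~\eqref{EQ:MFG} gives
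\begin{equation}\label{EQ:CostRate}
rW-W'=R(X):=\int_\Omega\Big(G(1+\rho)+\frac12(1+\rho)|\nabla v|^2\Big)\,dx .
\end{equation}
Since $\rho$ has mean zero, $R$ has no linear term. Write
\[
\widehat R(z):=R(\Psi(z))=F(1)+\sum_{|\beta|\ge2}R_\beta z^\beta .
\]
Insert~\eqref{EQ:Expansion} in~\eqref{EQ:CostRate} and integrate, recalling that $W$ is bounded if $r>0$. We obtain the asymptotic expansion
\begin{equation}\label{EQ:W}
W(t)\sim(\text{an affine function of }t)+\sum_{|\beta|\ge2}\frac{a^\beta R_\beta}{r+\beta\cdot\mu}\,e^{-(\beta\cdot\mu)t}.
\end{equation}
The quadratic part of $\widehat R$ is diagonal:
\begin{equation}\label{EQ:Quadratic}
\partial_{z_j}\partial_{z_k}\widehat R(0)=q_k\delta_{jk},\qquad q_k:=G_2+\lambda_kp_k^2>0,\qquad q_k\to G_2 .
\end{equation}

Consider the two games of Theorem~\ref{THM:Uniqueness}. Choose the signs of the eigenfunctions so that $a_k>0$ and $\wt a_k>0$ for all $k$. By Lemma~\ref{LEM:Analytic}, $W=\wt W$ on $(0,\infty)$, so the two expansions~\eqref{EQ:W} coincide.

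Let $\Sigma$ be the set of exponents $\beta\cdot\mu$ that have a nonzero coefficient in~\eqref{EQ:W}. By~\eqref{EQ:Quadratic}, it contains every $2\mu_k$. Regard $\bbR$ as a vector space over $\bbQ$. The cone generated by $\Sigma$ is $\sum_k\bbQ_{\ge0}\mu_k$, and by linear independence its extreme rays are the sets $\bbQ_{\ge0}\mu_k$. The smallest element of $\Sigma$ on such a ray is $2\mu_k$. Thus $\Sigma$ determines the increasing sequence $(\mu_k)$. With~\eqref{EQ:Close}, we conclude that
\begin{equation}\label{EQ:SameRates}
\mu_k=\wt\mu_k\quad\text{for all }k\ge1,\qquad\sup_k|\lambda_k-\wt\lambda_k|<\infty .
\end{equation}
We can now match coefficients:
\begin{equation}\label{EQ:Match}
\frac{a^\beta R_\beta}{r+\beta\cdot\mu}=\frac{\wt a^\beta\wt R_\beta}{\wt r+\beta\cdot\mu}\qquad\text{for all }|\beta|\ge2 .
\end{equation}
In particular,
\begin{equation}\label{EQ:Ratio}
\frac{a_k^2}{\wt a_k^2}=\frac{\wt q_k\,(r+2\mu_k)}{q_k\,(\wt r+2\mu_k)}\longrightarrow\frac{\wt G_2}{G_2}\qquad\text{as }k\to\infty.
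\end{equation}

\subsection{Third-order linearization}

\begin{lemma}\label{LEM:Cubic}
There are numbers $K_{ijk}$, $i,j,k\ge1$, such that $\partial_{z_i}\partial_{z_j}\partial_{z_k}\widehat R(0)=K_{ijk}\gamma_{ijk}$ and, for fixed $i$,
\[
K_{ijk}\to G_3-G_2p_i\qquad\text{as}\quad\lambda_j\to\infty,\quad|\lambda_j-\lambda_k|\to\infty,\quad\lambda_k/\lambda_j\to1 .
\]
\end{lemma}

\begin{proof}
Fix the triple $(i,j,k)$ and put
\[
\ell_k:=\tfrac12(\lambda_i+\lambda_j-\lambda_k),\quad s_k:=\mu_i+\mu_j,\quad S_k:=F_2-p_ip_j\ell_k,\quad T_k:=p_j\ell_i+p_i\ell_j .
\]
The corresponding quantities with subscripts $i$ and $j$ are defined by cyclic permutation. From $2\nabla\phi_i\cdot\nabla\phi_j=\Delta(\phi_i\phi_j)+(\lambda_i+\lambda_j)\phi_i\phi_j$ we get
\[
\int_\Omega\phi_k\,\nabla\phi_i\cdot\nabla\phi_j\,dx=\ell_k\gamma_{ijk}.
\]
Test~\eqref{EQ:Recursion} with $\phi_k$. The $\phi_k$-coefficient of $\partial_{z_i}\partial_{z_j}\Psi(0)$ is then $\gamma_{ijk}(\rho_k,v_k)$, where
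\[
(s_k-\lambda_k)\rho_k-\lambda_kv_k=T_k,\qquad(s_k+r+\lambda_k)v_k-\kappa\rho_k=S_k .
\]
Since $\mu_k(\mu_k+r)=\lambda_k(\lambda_k+r+\kappa)$, the solution is
\begin{equation}\label{EQ:Second}
\rho_k=\frac{(s_k+r+\lambda_k)T_k+\lambda_kS_k}{(s_k-\mu_k)(s_k+\mu_k+r)},\qquad v_k=\frac{S_k+\kappa\rho_k}{s_k+r+\lambda_k}.
\end{equation}
Differentiating $R(\Psi(z))$ three times gives the first claim, with
\begin{equation}\label{EQ:K}
K_{ijk}:=G_3+\sum_{\rm cyclic}\big(p_ip_j\ell_k+G_2\rho_k+\lambda_kp_kv_k\big).
\end{equation}

Let $\delta:=\lambda_j-\lambda_k$. In the stated regime,
\[
p_j,\,p_k=O(\lambda_j^{-1}),\qquad\ell_i=O(\lambda_j),\qquad\ell_k=\frac\delta2+O(1),\qquad\ell_j=-\frac\delta2+O(1).
\]
So $p_ip_j\ell_k$ and its two cyclic permutations tend to $0$, and $S_i,S_j,S_k$ are bounded. Next, $T_k=-p_i\delta/2+O(1)$, and $s_k-\mu_k=\delta+O(1)$ by~\eqref{EQ:Close}. Both $s_k+r+\lambda_k$ and $s_k+\mu_k+r$ are asymptotic to $2\lambda_j$. Hence $\rho_k\to-p_i/2$, and in the same way $\rho_j\to-p_i/2$. Since $T_i\to0$ and $s_i\to\infty$, we have $\rho_i\to0$. Finally $v_i,v_j,v_k=O(\lambda_j^{-1})$, and their coefficients in~\eqref{EQ:K} are bounded by $\kappa/2$. The limit follows.
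\end{proof}

The factor $K_{ijk}$ can vanish outside this regime. For instance, \eqref{EQ:K} is zero when $r=0$, $F=\kappa\log m$ and $\lambda_k=\lambda_i+\lambda_j$. We only divide by it inside the window.

Put $b:=G_3/G_2$. Non-resonance gives $b\ne p_i$ and $\wt b\ne\wt p_i$. By~\eqref{EQ:SameRates}, Lemma~\ref{LEM:Cubic} applies to both games when $j\to\infty$ and $k\in I_j$. For fixed $i$ and large $j$ we therefore have $\wt K_{ijk}\ne0$ for all $k\in I_j$, and~\eqref{EQ:Match} gives
\[
\wt\gamma_{ijk}=\frac{a_ia_ja_k}{\wt a_i\wt a_j\wt a_k}\cdot\frac{\wt r+\mu_i+\mu_j+\mu_k}{r+\mu_i+\mu_j+\mu_k}\cdot\frac{K_{ijk}}{\wt K_{ijk}}\ \gamma_{ijk}.
\]
By~\eqref{EQ:Ratio}, the hypothesis~\eqref{EQ:Asymptotic} holds with
\begin{equation}\label{EQ:Sigma}
\sigma_i=\frac{a_i}{\wt a_i}\cdot\frac{b-p_i}{\wt b-\wt p_i}\ne0 .
\end{equation}
Theorem~\ref{THM:Rigidity} now provides an isometry $h:\Omega\to\wt\Omega$ and shows that $\sigma_i^2=1$.

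It follows that $\lambda_k=\wt\lambda_k$, and so $p_k=\wt p_k$ by the first expression for $p_k$ in~\eqref{EQ:Rates}. The second expression gives $\kappa-\wt\kappa=p_k(r-\wt r)$ for all $k$. Since $p_k>0$ and $p_k\to0$, we get
\[
\kappa=\wt\kappa,\qquad r=\wt r .
\]

By~\eqref{EQ:Close}, $q_i=P(p_i)/(p_i+2)$ for the polynomial
\[
P(p):=G_2(p+2)+p(\kappa-rp).
\]
In view of~\eqref{EQ:Ratio} and~\eqref{EQ:Sigma}, the equation $\sigma_i^2=1$ says that
\[
\wt P(p)\,(b-p)^2=P(p)\,(\wt b-p)^2
\]
at $p=p_i$. There are infinitely many such points, so this is an identity of polynomials. Since $P(-2)<0<P(0)$, the polynomial $P$ changes sign at some $p_*\in(-2,0)$. The identity forces $\wt P$ to change sign there too. Thus
\[
0=P(p_*)-\wt P(p_*)=(G_2-\wt G_2)(p_*+2).
\]
Hence $G_2=\wt G_2$ and $P=\wt P$, and then $b=\wt b$. So $F_2=\wt F_2$ and $F_3=\wt F_3$. Now~\eqref{EQ:Ratio} gives $a_i=\wt a_i$, and~\eqref{EQ:Sigma} gives $\sigma_i=1$. By the last assertion of Theorem~\ref{THM:Rigidity}, $\wt\phi_i\circ h=\phi_i$ for all $i$.

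\subsection{Higher-order linearization}

Identify $\wt\Omega$ with $\Omega$ through $h$. The two games now have the same eigenfunctions, the same discount rate and the same nonzero amplitudes. By~\eqref{EQ:Match}, $R_\beta=\wt R_\beta$ for all $\beta$. Letting $t\to\infty$ in~\eqref{EQ:CostRate} gives $F(1)=\wt F(1)$.

Let $n\ge4$, and suppose that $F_l=\wt F_l$ for $l<n$. Then $X_\beta=\wt X_\beta$ for $|\beta|<n$ by~\eqref{EQ:Recursion}. Since $R$ has no linear term, only these coefficients of $\Psi$ enter the terms of degree $n$ in $\widehat R$. Therefore, for $|\beta|=n$,
\[
0=R_\beta-\wt R_\beta=\frac{F_n-\wt F_n}{\beta!}\int_\Omega\prod_k\phi_k^{\beta_k}\,dx .
\]
We choose $\beta$ as in~\cite[Lemma~3.1]{RSWZ}. The function $\phi_1^{n-1}$ is not constant, so $\int_\Omega\phi_1^{n-1}\phi_k\,dx\ne0$ for some $k\ge1$. Hence $F_n=\wt F_n$. By induction and analyticity, $F=\wt F$ on $(0,\infty)$.

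The two equilibria thus belong to the same game and have the same amplitudes. Proposition~\ref{PROP:Expansion} gives $m=\wt m$ and $v=\wt v$. Finally $W=\bar u+\int_\Omega vm\,dx$, so $W=\wt W$ gives $u=\wt u$. \hfill$\square$

\section{Proof of Theorem~\ref{THM:Rigidity}}
\label{SEC:Rigidity}

Multiplication by $\phi_i$ has the matrix $(\gamma_{ijk})_{j,k}$, and its entries near the diagonal need not be small. The hypothesis says nothing about those entries. We therefore work with the commutators
\[
Z_if:=\Delta(\phi_if)-\phi_i\Delta f=2\nabla\phi_i\cdot\nabla f-\lambda_i\phi_if ,
\]
for which the part near the diagonal is of lower order. Since $\phi_i\phi_j$ satisfies the Neumann condition,
\begin{equation}\label{EQ:Z}
\langle Z_i\phi_j,\phi_k\rangle=(\lambda_j-\lambda_k)\gamma_{ijk},\qquad\sum_{k\ge0}(\lambda_j-\lambda_k)^2\gamma_{ijk}^2=\|Z_i\phi_j\|^2\le C\lambda_j .
\end{equation}
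In this section $j\ge1$, unmarked norms are $L^2$ norms, and constants may depend on $i$.

\subsection{Comparison of the commutators}

Let $U:L^2(\Omega)\to L^2(\wt\Omega)$ be the unitary map with $U\phi_k=\wt\phi_k$ for $k\ge0$. Since $\lambda_k-\wt\lambda_k$ is bounded,
\begin{equation}\label{EQ:Energy}
\|\nabla Uf\|^2\le\|\nabla f\|^2+C\|f\|^2 .
\end{equation}
Call a bounded operator $E$ from $H^1(\Omega)$ to an $L^2$ space \emph{negligible} if $\|E\phi_j\|=o(\lambda_j^{1/2})$ as $j\to\infty$.

\begin{lemma}\label{LEM:Negligible}
For every $i\ge1$, the operator $E_i:=\wt Z_iU-\sigma_iUZ_i$ is negligible.
\end{lemma}

\begin{proof}
We first show that, on either manifold,
\begin{equation}\label{EQ:Far}
\sum_{k:\ |\lambda_j-\lambda_k|\ge\frac12\lambda_j^{7/8}}(\lambda_j-\lambda_k)^2\gamma_{ijk}^2\le C\lambda_j^{3/4}.
\end{equation}
Green's formula gives
\[
(\lambda_j-\lambda_k)\langle Z_i\phi_j,\phi_k\rangle=f_k-g_k,\qquad f_k:=\langle[\Delta,Z_i]\phi_j,\phi_k\rangle,\quad g_k:=\int_{\partial\Omega}\partial_\nu(Z_i\phi_j)\,\phi_k\,dS,
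\]
where $dS$ is normalized by the same factor as $dx$. The operator $[\Delta,Z_i]$ has order two, so $\sum_kf_k^2\le C\lambda_j^2$. The vector field $\nabla\phi_i$ is tangent to the boundary, where $\partial_\nu\phi_j=0$. Hence $\partial_\nu(Z_i\phi_j)$ involves only first derivatives of $\phi_j$ on $\partial\Omega$. By duality and the trace inequality,
\[
\sum_k\frac{g_k^2}{1+\lambda_k}\le C\|\nabla\phi_j\|^2_{L^2(\partial\Omega)}\le C\|\phi_j\|_{H^1}\|\phi_j\|_{H^2}\le C\lambda_j^{3/2}.
\]
In the range of~\eqref{EQ:Far} we have $(\lambda_j-\lambda_k)^{-2}\le C\lambda_j^{-7/4}$ and $(1+\lambda_k)(\lambda_j-\lambda_k)^{-2}\le C\lambda_j^{-3/4}$. The sum is therefore at most $C(\lambda_j^{1/4}+\lambda_j^{3/4})$, which proves~\eqref{EQ:Far}.

The numbers $\lambda_k-\wt\lambda_k$ are bounded, and $\sum_k\gamma_{ijk}^2\le\|\phi_i\|_\infty^2$ on either manifold. So~\eqref{EQ:Z} gives
\[
\|E_i\phi_j\|^2\le C+2\sum_{k\ge0}(\lambda_j-\lambda_k)^2(\wt\gamma_{ijk}-\sigma_i\gamma_{ijk})^2 .
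\]
The terms with $|\lambda_j-\lambda_k|<\lambda_j^{1/4}$ contribute $O(\lambda_j^{1/2})$. Those with $|\lambda_j-\lambda_k|>\lambda_j^{7/8}$ contribute $O(\lambda_j^{3/4})$, by~\eqref{EQ:Far} on both manifolds. Those with $k\in I_j$ contribute $o(\lambda_j)$, by~\eqref{EQ:Asymptotic} and~\eqref{EQ:Z}.
\end{proof}

\subsection{Wave packets}

A negligible operator need not be small on every function of high frequency. An averaging argument shows that it is small on enough wave packets.

\begin{lemma}\label{LEM:Packets}
Let $E_1,\dots,E_n$ be any negligible operators, let $\xi$ be a unit tangent vector at an interior point $x_0$, and let $\eps>0$. For all large $\tau$ there is a smooth complex-valued $f$, supported in the interior, such that $\|f\|=1$ and, for $1\le i\le n$,
\[
\|\nabla f\|\le(1+\eps)\tau,\qquad\|Z_if-2\ii\tau\,d\phi_i(\xi)f\|\le\eps\tau,\qquad\|E_if\|\le\eps\tau .
\]
\end{lemma}

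\begin{proof}
Use normal coordinates at $x_0$. Let $\chi$ be smooth, real and supported in $\{|x|<\delta\}$, with $\|\chi\|=1$. For $\zeta\in\bbR^d$ put $f_\zeta:=\chi e^{\ii\zeta\cdot x}$. Fix $\delta$ small. For large $\tau$, the first two inequalities then hold for every $\zeta$ in the ball $B_\tau:=\{|\zeta-\tau\xi|\le\delta\tau\}$, and also $\|\Delta f_\zeta\|\le C\tau^2$.

Let $\Pi$ be the orthogonal projection onto the span of the $\phi_k$ with $\lambda_k\le\Lambda^2\tau^2$. For $\zeta\in B_\tau$,
\[
\|E_i(1-\Pi)f_\zeta\|\le C\|(1-\Pi)f_\zeta\|_{H^1}\le\frac{C}{\Lambda\tau}\|\Delta f_\zeta\|\le\frac{C\tau}\Lambda .
\]
Fix $\Lambda$ so that this is at most $\eps\tau/2$. Plancherel's theorem gives $\int_{\bbR^d}|\langle f_\zeta,g\rangle|^2d\zeta\le C_\chi\|g\|^2$ for all $g\in L^2(\Omega)$. Apply this to the images of an orthonormal basis under $(E_i\Pi)^*$ and sum. With $\|\cdot\|_{\rm HS}$ the Hilbert--Schmidt norm, we get
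\[
\int_{\bbR^d}\|E_i\Pi f_\zeta\|^2\,d\zeta\le C_\chi\|E_i\Pi\|_{\rm HS}^2=C_\chi\sum_{\lambda_k\le\Lambda^2\tau^2}\|E_i\phi_k\|^2=o(\tau^{d+2}),
\]
because the sum has $O(\tau^d)$ terms by Weyl's law. The volume of $B_\tau$ is a fixed multiple of $\tau^d$. Hence some $\zeta\in B_\tau$ has $\sum_{i\le n}\|E_i\Pi f_\zeta\|^2=o(\tau^2)$, and we take $f=f_\zeta$.
\end{proof}

Say that $\xi\in T\Omega$ and $\eta\in T\wt\Omega$ are \emph{related} if
\begin{equation}\label{EQ:Related}
d\wt\phi_i(\eta)=\sigma_i\,d\phi_i(\xi)\qquad\text{for all }i\ge1 .
\end{equation}

\begin{lemma}\label{LEM:Related}
Every $\xi\in T\Omega$ is related to some $\eta$ with $|\eta|\le|\xi|$. Every $\eta\in T\wt\Omega$ is related to some $\xi$ with $|\xi|\le|\eta|$.
\end{lemma}

\begin{proof}
The closed unit ball bundle of $\wt\Omega$ is compact. By homogeneity and a limit, it is enough to treat a unit vector $\xi$ at an interior point. Fix $n$, and let $c_i:=\sigma_i\,d\phi_i(\xi)$. Take $f$ from Lemma~\ref{LEM:Packets} for the operators of Lemma~\ref{LEM:Negligible}, and put $g:=Uf$. Then $\|g\|=1$ and $\wt Z_ig=\sigma_iUZ_if+E_if$. Together with~\eqref{EQ:Energy}, this gives for large $\tau$
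\[
\|\nabla g\|\le(1+2\eps)\tau,\qquad\|\nabla\wt\phi_i\cdot\nabla g-\ii\tau c_ig\|\le C_n\eps\tau\quad(i\le n).
\]
Where $g\ne0$, define the real vector field $\eta:=\tau^{-1}\operatorname{Im}(\nabla g/g)$. The two bounds imply
\[
\int_{\{g\ne0\}}\Big(|\eta|^2+\frac1\eps\sum_{i\le n}|d\wt\phi_i(\eta)-c_i|^2\Big)|g|^2\,dx\le1+C_n'\eps .
\]
Since $|g|^2dx$ is a probability measure, the expression in parentheses is at most $1+C_n'\eps$ at some point. Let $\eps\to0$ and then $n\to\infty$. By compactness we obtain a vector $\eta$ with $|\eta|\le1$ that satisfies~\eqref{EQ:Related}.

The operators $Z_iU^*-\sigma_i^{-1}U^*\wt Z_i=-\sigma_i^{-1}U^*E_iU^*$ are negligible on $\wt\Omega$. So the same argument proves the second assertion.
\end{proof}

\subsection{Construction of the isometry}

Let $T_x^\circ$ be the tangent space at $x$ if $x$ is an interior point, and the tangent space of the boundary if $x$ is a boundary point. We call its elements \emph{reduced} vectors. By the Neumann condition, removing the normal part of a vector at the boundary does not affect~\eqref{EQ:Related}. We use two facts, valid on either manifold.
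\begin{itemize}
\item[(i)] Nonzero reduced vectors $\xi_1,\dots,\xi_n$ at distinct points give linearly independent sequences $(d\phi_i(\xi_l))_{i\ge1}$.
\item[(ii)] At an interior point, the gradient and the Hessian of a finite linear combination of $\phi_1,\phi_2,\dots$ can be prescribed arbitrarily.
\end{itemize}
To see (i), let $f$ be smooth with $\partial_\nu f=0$. Then $e^{t\Delta}f\to f$ in $W^{2,p}$ for all $1<p<\infty$ as $t\to0$, and the eigenfunction series of $e^{t\Delta}f$ converges smoothly. So $f$ is a $C^1$ limit of finite combinations of eigenfunctions. The numbers $df(\xi_l)$ can be prescribed freely for such $f$, and (i) follows. For (ii), the eigenfunction series of a smooth function supported in the interior converges in $C^2$. The attainable gradients and Hessians thus form a dense subspace of a finite-dimensional space.

\medskip\noindent\emph{Step 1: a map of tangent spaces.}
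By Lemma~\ref{LEM:Related} and (i), each nonzero reduced $\xi$ is related to exactly one reduced vector $J\xi$, which is nonzero. The same holds in the other direction. Hence $J$ is a bijection between the nonzero reduced vectors of the two manifolds. It is homogeneous, and $|J\xi|=|\xi|$.

Let $\xi_1$, $\xi_2$ and $\xi_1+\xi_2$ be nonzero elements of $T_x^\circ$. The sequences attached to $J\xi_1$, $J\xi_2$ and $-J(\xi_1+\xi_2)$ add up to zero. If these three vectors did not have a common base point, some point would carry exactly one of them, contradicting (i). So they have a common base point, and by (i) their sum is zero. Applying the same argument to $J^{-1}$, we see that $J$ maps each nonzero space $T_x^\circ$ linearly and isometrically onto a space $T^\circ_{h(x)}$. The spaces of maximal dimension are those at interior points. Thus the manifolds have the same dimension, and $h$ is a bijection between their interiors.

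The map $h$ is continuous in the interior. Indeed, if $\xi_n\to\xi\ne0$ there, every limit point of $J\xi_n$ is related to $\xi$. Its reduced part is then $J\xi$, so it has the same base point as $J\xi$. Likewise $h^{-1}$ is continuous.

\medskip\noindent\emph{Step 2: smoothness.}
For a finite sum $f=\sum_{i\ge1}f_i\phi_i$, put $f^\sharp:=\sum_{i\ge1}\sigma_i^{-1}f_i\wt\phi_i$. Then $df^\sharp(J\xi)=df(\xi)$. Since $J$ is isometric, in the interior we have
\begin{equation}\label{EQ:Gradients}
(\nabla f^\sharp)\circ h=J\nabla f,\qquad|\nabla f^\sharp|^2\circ h=|\nabla f|^2 .
\end{equation}
By (ii), near any interior point of $\wt\Omega$ there are $d$ functions of the form $|\nabla f^\sharp|^2$ that form a coordinate system. The second identity in~\eqref{EQ:Gradients} then shows that $h$ is smooth. The same holds for $h^{-1}$. The gradients $\nabla f$ provide local frames, so the first identity shows that $J$ is smooth.

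\medskip\noindent\emph{Step 3: $h$ is an isometry.}
Let $L:=J^{-1}\,dh$, a smooth field of invertible endomorphisms of the tangent spaces. For every finite sum $f$, the one-form
\begin{equation}\label{EQ:Closed}
df\circ L=d(f^\sharp\circ h)
\end{equation}
is closed. Given a covector $\theta$ at an interior point $x$, choose $f$ with $df(x)=0$ and Hessian $\theta\otimes\theta$ at $x$. Closedness gives $\theta\wedge(\theta\circ L)=0$. Every nonzero covector is thus an eigenvector of the transpose of $L$, so $L=c(x)\,\mathrm{Id}$ with $c(x)\ne0$. Closedness now reads $dc\wedge df=0$ for all $f$. If $d\ge2$, it follows that $c$ is constant.

If $d=1$, simplicity of the spectra excludes circles, so the manifolds are intervals $[0,\ell]$ and $[0,\wt\ell]$. With $f=\phi_1$, identity~\eqref{EQ:Gradients} says that $\sin(\pi h(x)/\wt\ell)$ is a constant multiple of $\sin(\pi x/\ell)$. Comparing maxima shows that the multiple is $1$. Since $h$ is monotone, it is affine. Again $c$ is constant.

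In every dimension, then, $dh=cJ$, and $h$ multiplies lengths by the constant $|c|$. In particular it preserves the normalized volume. By~\eqref{EQ:Closed}, $\wt\phi_i\circ h-c\sigma_i\phi_i$ is constant, and taking means gives
\[
\wt\phi_i\circ h=c\,\sigma_i\phi_i .
\]
Comparing eigenvalues gives $\lambda_i=c^2\wt\lambda_i$. Since $\lambda_i-\wt\lambda_i$ is bounded, $c^2=1$. Comparing norms gives $|\sigma_i|=1$. The isometry $h$ of the interiors extends to their metric completions $\Omega$ and $\wt\Omega$. It preserves the distance to the boundary, so it is a product map in boundary normal coordinates and is smooth up to the boundary.

\medskip\noindent\emph{Step 4: the sign.}
Suppose that all $\sigma_i=1$ and $c=-1$, and identify the manifolds through $h$. Then $\wt Z_1=-Z_1$, and $U=-\mathrm{Id}$ on functions of mean zero. For $j\ge2$ the function $Z_1\phi_j$ has mean zero by~\eqref{EQ:Z}, so $E_1\phi_j=2Z_1\phi_j$. Thus $Z_1$ is negligible. Lemma~\ref{LEM:Packets}, applied with $Z_1$ as the negligible operator, gives $d\phi_1(\xi)=0$ for all interior $\xi$. This is impossible, so $c=1$. \hfill$\square$

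\section{Proofs of Theorems~\ref{THM:Forward} and~\ref{THM:Generic}}
\label{SEC:Generic}

We again normalize $F(1)=0$, and we fix $\omega\in(0,\mu_1)$. Section~\ref{SEC:First} did not use non-resonance.

\begin{proof}[Proof of Theorem~\ref{THM:Forward}]
Part (a) follows from Lemma~\ref{LEM:Linear}(b) and~\eqref{EQ:Mean}, with $\cO$ a small ball around $1$.

For (b), let $\cO$ be the set of all $m_0\in\cP$ that have a relaxing equilibrium. Two solutions of~\eqref{EQ:MFG} satisfy the Lasry--Lions identity~\cite{LaLi}
\begin{multline}\label{EQ:LL}
-e^{rt}\frac d{dt}\Big(e^{-rt}\int_\Omega(u_1-u_2)(m_1-m_2)\,dx\Big)\\
=\int_\Omega\Big(\frac{m_1+m_2}2|\nabla(u_1-u_2)|^2+\big(F(m_1)-F(m_2)\big)(m_1-m_2)\Big)dx .
\end{multline}
Multiplying by $e^{-rt}$ and integrating over $(0,\infty)$ gives uniqueness.

\emph{Openness and analyticity.} Let $X\in\cX_\omega$ come from a relaxing equilibrium, and put $\cL_\theta:=\cL-\theta\,(DN(X),0)$ for $0\le\theta\le1$. For $Y=(\dot\rho,\dot v)\in\ker\cL_1$, the linearized form of~\eqref{EQ:LL} gives
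\[
\int_0^\infty e^{-rt}\int_\Omega\big(m|\nabla\dot v|^2+F'(m)\dot\rho^2\big)\,dx\,dt=0 .
\]
So $\cL_1$ is injective. For large $T$, the operator $DN(X)$ is small on $[T,\infty)$, and we can use Lemma~\ref{LEM:Linear}(a) there. On $[0,T]$ we apply Schauder estimates, first to $\dot v$ and then to $\dot\rho$. For all $Y\in\cX_\omega$ this gives
\[
\|Y\|_{\cX_\omega}\le C\big(\|\cL_\theta Y\|_{\cY_\omega\times\cH}+\|Y\|_{C^{1+\alpha,(1+\alpha)/2}(\Omega\times[0,T+1])}\big).
\]
The last term is compact with respect to $\cX_\omega$. Hence every $\cL_\theta$ is semi-Fredholm, and its index equals that of $\cL_0$, which is zero. Thus $\cL_1$ is invertible. By the implicit function theorem, $\cO$ is open and $X$ depends analytically on $m_0$.

\emph{Connectedness.} The path $t\mapsto m(\cdot,t)$ stays in $\cO$, is continuous for $t>0$, and tends to $1$. At $t=0$ it is continuous in $C^{2+\alpha/2}$. By openness for the exponent $\alpha/2$ and Schauder regularity, the segment from $m_0$ to $m(\cdot,t)$ lies in $\cO$ for small $t$. So $\cO$ is connected.

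\emph{Bounded $F$ and $r=0$.} Since $\cP$ is convex, it suffices to show that $\cO$ is closed in $\cP$. Consider equilibria whose initial densities converge to some $m_0\in\cP$. The potential $Q$ in~\eqref{EQ:HopfCole} is uniformly bounded, and the Neumann heat kernel at time $1$ is bounded above and below by positive constants. By comparison, $\max_xw/\min_xw$ is bounded uniformly in $t$ and along the sequence. The same ratio is then bounded for $\widehat w=m/w$ at $t=0$. It is bounded for $t\le1$ by the maximum principle, and for $t\ge1$ by the heat kernel bounds. Since $m=w\widehat w$ has mass $1$, we obtain $1/C\le m\le C$.

Schauder estimates now bound the sequence in $\cX_0$. A subsequence converges locally to a solution with initial density $m_0$ and $X\in\cX_0$. Identity~\eqref{EQ:LL}, with the constant solution as the second solution, shows that $|\nabla u|^2+(m-1)^2$ is integrable on $\Omega\times(0,\infty)$. By uniform continuity, the solution is relaxing.
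\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:Generic}]
(a) A dilation replaces each $\lambda_k$ by $\theta\lambda_k$ for some $\theta>0$. The rates become $\mu(\theta\lambda_k)$, where for large $y$
\[
\mu(y):=-\frac r2+\sqrt{y^2+(r+\kappa)y+\frac{r^2}4}=y+\frac\kappa2+\sum_{l\ge1}c_ly^{-l}.
\]
The quadratic under the root has discriminant $(r+\kappa)^2-r^2>0$. It is therefore not the square of a rational function, and infinitely many $c_l$ are nonzero.

Suppose that a finite sum $\sum_kn_k\mu(\theta\lambda_k)$ vanishes for all $\theta$. Then $\sum_kn_k\lambda_k^{-l}=0$ for infinitely many $l$. Since the $\lambda_k$ are distinct and positive, all $n_k$ vanish. So each nontrivial rational relation is the vanishing of a nonzero analytic function of $\theta$, and it holds for at most countably many $\theta$. There are countably many such relations. Finally, $p_k$ determines $\lambda_k$ by~\eqref{EQ:Close}, so for each $k$ the equation $G_3=G_2p_k$ holds for at most one $\theta$.

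(b) Near a point of $\cO$, the map $m_0\mapsto X$ extends to a bounded holomorphic map into the complexification of $\cX_\omega$. The derivative bounds of Lemma~\ref{LEM:Linear}(c) and the induction in Proposition~\ref{PROP:Expansion} apply to these complex solutions with uniform constants. By induction,~\eqref{EQ:Amplitude} expresses each $a_k$ as a uniform limit of holomorphic functions. Hence $a_k$ is analytic.

All amplitudes vanish at $m_0=1$. For $m_0=1+\eps\phi_k$ we have $X=\eps e^{-\mu_kt}e_k^-+O(\eps^2)$, and $a^\beta=O(\eps^2)$ when $|\beta|\ge2$. A uniform limit of holomorphic functions can be differentiated, so~\eqref{EQ:Amplitude} gives $a_k=\eps+O(\eps^2)$. Thus $a_k$ is not identically zero. Since $\cO$ is connected, the zero set of $a_k$ is closed and nowhere dense. Baire's theorem completes the proof.
\end{proof}

\section{Concluding remarks}
\label{SEC:Conclusion}

Among non-resonant games with admissible costs and fully excited relaxing equilibria, the average cost on one time interval determines the state space, the running cost, the discount rate and the equilibrium. In the expansion of the data for large time, the quadratic terms give the decay rates. The cubic terms give the geometry, the discount rate, the amplitudes and three derivatives of $F$. Each further order gives one more derivative.

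The theorem has several limits. It assumes that both games lie in the generic class, and we have not classified the non-generic games that share their data with a generic one. It excludes domains with multiple eigenvalues, such as balls in dimension $d\ge2$. It also needs an infinite horizon and the condition $G_2>0$, so it does not contain the theorem of~\cite{RSWZ}. Finally, the proof uses analytic continuation and exponentially small terms, and it gives no stability estimate.

Two further questions seem natural. The first is whether one play of a finite-horizon game determines the model. The second concerns the costs proposed in~\cite{RSWZ}, which add an unknown function of the state to $F(m)$. For those costs the quadratic part of the data is in general no longer diagonal, so the amplitudes cannot be compared as in~\eqref{EQ:Ratio}. We do not know whether a single time series determines such a game.

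\end{document}
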